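# Narrow Graph Neural Networks with Local Frames: Encoding a Molecule in $L+O(N/F)$ Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Zhang proved that, when every atom has a non-degenerate local frame, an ordinary graph neural network (GNN) with $L$ layers encodes a connected molecule of diameter $L$ injectively. Their construction stores the molecule at every atom, so with continuous layers its width must grow with the number $N$ of atoms. We prove that every width $F\ge1$ suffices. With smooth frames, $L+2\lfloor 6N/F\rfloor$ layers and almost any weights, the values computed at a single atom determine the molecule. Each message is a single neuron, and the encoding supports uniform approximation of both energies and forces. Conversely, continuous message passing needs $(1-o(1))(L+3N/F)$ layers on certain molecules of bounded degree, so the depth is optimal up to a factor of about four. At depth $O(N)$, seven numbers per atom in the last layer determine the molecule. Finally, tensor-valued channels remove the assumption on frames, with the same depth and with a width still independent of $N$.

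## 1 Introduction

A model of the potential energy surface must give different representations to different geometries. It should also remain cheap on large molecules. Local frames help with both aims: after projection onto frames, all features are invariant, and an ordinary GNN can process them on the sparse cutoff graph.

The main theorem of Wang and Zhang [1, Theorem 4.2] shows that this loses no information. If frames exist and the cutoff graph is connected with diameter $L$, then $L$ layers encode the whole molecule injectively at each atom. The theorem gives no bound on the width and no continuity. The finite witness method [2] supplies both, by running about $6N$ channels in parallel. Recent completeness theorems [3, 4] also use a number of channels linear in $N$. A network with only $F$ channels could run these computations one after another, but that takes about $L\cdot 6N/F$ layers.

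We replace this product by a sum. The difficulty is that a narrow continuous layer must merge some distinct inputs, and one merger might erase everything that the earlier layers learned. We use a layer whose inverse is also local. A merger then delays the computation by at most two layers, and a dimension count bounds the total number of mergers. The results are as follows.

- **Any width suffices.** A network with $F$ channels and $L+2\lfloor 6N/F\rfloor$ layers encodes the molecule at every atom (Theorem 5.1). For $F>6N$ this is the depth $L$ of [1]. For $F=1$, an atom sends one number per layer, and the total work is smaller by a factor of order $L$.
- **The depth is optimal** up to a constant factor among continuous message passing networks (Theorem 5.4).
- **The last layer can be narrow too.** Seven numbers per atom determine the molecule (Theorem 5.3).
- **Frames need not exist.** With tensor-valued channels, the same depth covers all connected molecules with boundedly many neighbors per atom, whatever their symmetry (Theorem 6.2).

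## 2 Preliminaries

**Ordinary GNN.** Our graphs are finite and have a loop at every node. Each ordered adjacent pair $ij$ carries a feature vector $e_{ij}$, whose first coordinate is $1$ on loops and $0$ elsewhere. Let $N[i]$ be the set of nodes adjacent to $i$, including $i$. The *colors* of a node are the nested multisets
$$\mathrm{col}_0(i)=0,\qquad \mathrm{col}_d(i)=\{\!\{(e_{ij},\mathrm{col}_{d-1}(j)) : j\in N[i]\}\!\}.$$
Starting from constant node states, $d$ layers of message passing compute a function of $\mathrm{col}_d$. A node labeling $a$ *determines* a labeling $b$ if $a(i)=a(j)$ implies $b(i)=b(j)$. For a pair of graphs, this refers to all nodes of their disjoint union.

**Molecules.** A molecule consists of atomic numbers $z_i\in\mathbb Z$ and distinct positions $\vec r_i\in\mathbb R^{1\times3}$. Put $\vec r_{ij}=\vec r_i-\vec r_j$ and $r_{ij}=\|\vec r_{ij}\|$. Atoms are adjacent when $r_{ij}<r_c$. The edge weight is $w_{ij}=w(r_{ij})$, where $w$ is smooth, positive on $[0,r_c)$ and zero beyond. Smooth means $C^\infty$.

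For $L\ge1$, let $\mathcal M(N,L)$ be the set of molecules with at most $N$ atoms whose graph is connected and has diameter at most $L$. A *rooted* molecule has one distinguished atom. Two molecules are *congruent* if an isometry of $\mathbb R^3$ maps one onto the other, preserving atomic numbers and, if present, the root.

**Frames.** A frame $\vec E_i\in\mathbb R^{m\times3}$, with $m\ge3$ fixed, is an $\mathrm O(3)$-equivariant function of the local environment $\{(z_j,\vec r_{ij}) : j\in N[i]\}$. A molecule is *framed* if all its frames have rank three. The frames are *smooth* if they are smooth functions of the positions. The theorem of [1] uses orthogonal $3\times3$ frames. Its implementation uses frames of the form $\sum_{j\ne i}w_{ij}\,g(r_{ij},z_j)\,\vec r_{ij}$ with $g$ valued in $\mathbb R^{m\times1}$, which are smooth when $g$ is. We treat both kinds. The edge features are
$$e_{ij}=\big(\mathbf 1[i=j],\ w_{ij},\ z_j,\ \vec r_{ij}\vec E_i^T,\ \vec E_j\vec E_i^T\big).\tag{1}$$
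The last two entries are the coordinate projection and the frame-frame projection of [1]. All entries are invariant.

**Definition 2.1.** A family of pairs of graphs has *dimension at most $D$* if it is covered by countably many charts. In each chart the underlying graphs are fixed, and the edge features are $C^1$ functions on an open subset of $\mathbb R^D$.

Pairs of molecules in $\mathcal M(N,L)$ have dimension at most $6N$ when the frames are smooth. With arbitrary orthogonal frames, even discontinuous ones, they have dimension at most $12N$, because each frame can be treated as three more free coordinates.

## 3 Related work

**Complete geometric GNNs.** Joshi et al. [6] analyze geometric message passing with ideal injective aggregation. Li et al. [7] prove completeness of several invariant models on fully connected graphs. Dym, Amir, Dang and Morris [4] prove it with scalar and vector node features, also on fully connected graphs. Their uniform guarantee uses $2\delta+1$ heads for inputs of dimension $\delta$, which is about $6N$ here.

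On sparse graphs, Sverdlov and Dym [3] identify generic connected inputs with four layers and $6N+1$ vector channels. Hordan et al. [5] obtain completeness from one local layer when the cutoff balls overlap sufficiently and no two different ordered quadruples of points are congruent. Both sets of assumptions exclude repeated motifs. Like [1], we allow them.

**Width of message passing.** For node labels from a countable set, one channel is enough to match color refinement [2, 8]. For continuous features, the uniform guarantee of Amir et al. [2] uses about twice as many channels as the input has degrees of freedom. Our dimension count follows the method of [2, 9, 10], and reading a state from the time series of one observable goes back to Takens [11]. Loukas [17] bounds the product of depth and width from below by cut arguments for finite-precision networks. Our lower bound is a continuous analogue.

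**Reversible networks.** Reversible layers have been used to save memory during training [12, 13, 14]. Our recurrence has the form of the midpoint network [13] and of second-order reversible cellular automata [15]. Concatenating the outputs of several layers is the jumping knowledge readout [16]. What we add is the use of a local inverse to bound the delay caused by a merger, which gives the additive depth bound.

## 4 How can a narrow network avoid forgetting?

This section concerns ordinary GNNs on arbitrary graphs. All proofs are deferred to Appendix A.

### 4.1 A layer with a local inverse

A *channel* holds a state $h_i^t$ in a finite-dimensional space $W$. Until Section 6, the networks we build have $W=\mathbb R$. Starting from $h^{-1}=h^0=0$, layer $t+1$ computes
$$h_i^{t+1}=h_i^{t-1}+\Phi_{\theta_{t+1}}(\Gamma_i^t),\qquad \Gamma_i^t=\{\!\{(e_{ij},h_j^t) : j\in N[i]\}\!\}.\tag{2}$$
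Subtracting the same message recovers $h^{t-1}$ from $h^{t+1}$ and $h^t$.

**Definition 4.1.** The family $\Phi$ is *separating* for a class of graphs if the following hold.

1. For each size of $\Gamma$, the map $\Phi_\theta(\Gamma)$ is real analytic in $\theta$ and the entries of $\Gamma$, on the whole Euclidean space.
2. $\Phi_0=0$.
3. If $\Gamma\ne\Gamma'$ arise from graphs of the class, with arbitrary node states, then $\Phi_\theta(\Gamma)\ne\Phi_\theta(\Gamma')$ for some $\theta$.

Fix a real analytic function $\sigma:\mathbb R\to\mathbb R$ that is not a polynomial, such as $\tanh$ or SiLU.

**Lemma 4.2.** *Suppose that each edge feature contains a positive weight $w_{ij}$. Then the one-neuron family*
$$\Phi_{(\alpha,u,\beta)}(\Gamma_i^t)=\alpha\sum_{j\in N[i]}w_{ij}\,\sigma\big(u\cdot(e_{ij},h_j^t)+\beta\big)\tag{3}$$
*is separating.*

### 4.2 Each merger costs at most two layers

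Fix a pair of graphs and the weights of one channel. Call layer $t+1$ *good* if $h^{t+1}$ determines $i\mapsto(h_i^{t-1},\Gamma_i^t)$, and *bad* otherwise.

**Lemma 4.3.** *Suppose that $b$ of the layers $1,\dots,T$ are bad. Then $h^t$ determines $\mathrm{col}_L$ for all but at most $2b$ of the times $t\in\{L,\dots,T\}$.*

Now run $F$ channels $h^{1,t},\dots,h^{F,t}$, with separate weights for each channel and layer. "Almost every" refers to Lebesgue measure on the weights.

**Theorem 4.4.** *Let $\mathcal P$ be a family of pairs of graphs of dimension at most $D$, and let $\Phi$ be separating for these graphs. Put $T=L+2\lfloor D/F\rfloor$. For almost every choice of weights, every pair in $\mathcal P$ has a channel $f$ and a time $t\in\{L,\dots,T\}$ such that $h^{f,t}$ determines $\mathrm{col}_L$.*

The channel and the time may depend on the pair, but the weights do not. In conclusion, **depth can replace width at an additive cost.**

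## 5 How many layers encode a molecule?

### 5.1 Upper bounds

Use the features (1), the layer (2) and the neuron (3). The *embedding* of atom $i$ is
$$s_i=\big(h_i^{f,t}\big)_{1\le f\le F,\ L\le t\le T}.\tag{4}$$

**Theorem 5.1 (main theorem).** *Let $N,L,F\ge1$. Suppose that the frames are smooth, and put*
$$T=L+2\lfloor 6N/F\rfloor .$$
*For almost every choice of weights, the following hold on all framed molecules in $\mathcal M(N,L)$.*

*(a) Two rooted molecules have the same embedding at the root if and only if they are congruent.*

*(b) Each $s_i$ is a smooth function of the positions. The kernel of its differential consists exactly of the infinitesimal rigid motions.*

*For arbitrary orthogonal frames, (a) holds with $T=L+2\lfloor 12N/F\rfloor$.*

The last sentence covers the hypothesis of [1, Theorem 4.2], and gives depth $L$ when $F>12N$. There are countably many pairs $(N,L)$. Hence one infinite sequence of layers with independent Gaussian weights almost surely works for all sizes at once, when truncated at the stated depth.

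**Cost.** An atom sends $F$ numbers per layer and keeps $2F$ numbers for the recurrence. The embedding is output only and is not fed back. With smooth frames its dimension is at most $12N+F$, and each edge needs at most $FL+12N$ neuron evaluations. If every atom has at most $n$ neighbors, then $F=1$ gives $O(N^2n)$ evaluations in total, compared with $O(LN^2n)$ for the wide network.

Part (b) lets the model fit forces as well as energies.

**Corollary 5.2.** *Take smooth frames and weights as in Theorem 5.1. Let $\mathcal E$ be a $C^1$ function of molecules that is invariant under congruence, and let $K\subset\mathcal M(N,L)$ be a compact set of framed molecules. For every $\varepsilon>0$ there is a polynomial $R$ such that $\hat{\mathcal E}=\sum_iR(s_i)$ satisfies*
$$|\hat{\mathcal E}-\mathcal E|+\|\nabla\hat{\mathcal E}-\nabla\mathcal E\|<\varepsilon\quad\text{on }K.$$

**Reading only the last layer.** A continuous injective embedding at one atom must have at least as many coordinates as the molecule has degrees of freedom. For a molecule-level prediction, this information can be spread over the atoms. Take one channel and add the running sum
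$$o_i=\sum_{t=1}^T a_t\,\sigma(\gamma_t h_i^t+\eta_t),\qquad a_t\in\mathbb R^7,\quad \gamma_t,\eta_t\in\mathbb R.\tag{5}$$
This is an ordinary GNN with nine numbers of state per atom.

**Theorem 5.3.** *Suppose that the frames are smooth, and put $T=L+14N$. For almost every choice of weights, two framed molecules in $\mathcal M(N,L)$ have the same multiset $\{\!\{o_i\}\!\}$ if and only if they are congruent.*

### 5.2 Lower bounds

A *continuous network of width $F$* is any scheme of the following form. The state $h_i^0$ depends only on $z_i$. For $t\ge1$, the state $h_i^t\in\mathbb R^F$ is a continuous function of
$$\{\!\{(e_{ij},h_j^0,\dots,h_j^{t-1}) : j\in N[i]\}\!\}.$$
The embedding may be any function of this multiset at $t=T$. This class allows arbitrary skip connections and arbitrarily large message functions.

For the lower bounds, fix any frame rule that is continuous and of rank three on a dense open set of the environments with at least three neighbors. The vectors to the three nearest neighbors are one example.

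**Theorem 5.4.** *Consider a continuous network of width $F$ with $T$ layers, on connected framed molecules with at most $13$ neighbors per atom. Let $p\ge4$ and $q\ge2$ be integers.*

*(a) Let $N=2p+2q^3-1$ and $L=p+3q-3$. If the embedding separates all non-congruent rooted molecules of this kind in $\mathcal M(N,L)$, then*
$$T\ge p-2+6q^3/F.$$

*(b) Let $N=8q^3+52$. If the multiset of the sequences $(h_i^0,\dots,h_i^T)$ over all atoms separates all non-congruent molecules of this kind with $N$ atoms, then $FT\ge\frac34(N-52)$.*

For $q\ll p\ll q^3$, part (a) reads $T\ge(1-o(1))(L+3N/F)$, while Theorem 5.1 gives $T\le L+12N/F$. Part (b) shows that the linear depth in Theorem 5.3 is necessary, whatever the readout. In conclusion, **the worst-case depth at width $F$ has order $L+N/F$.**

## 6 What if frames degenerate?

An environment with a nontrivial symmetry has no equivariant frame of rank three [1]. Tensors of higher order can still record its orientation up to that symmetry [6, 18, 19]. We combine this known fact with Theorem 4.4.

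Suppose that each atom has at most $n$ neighbors besides itself, and put $\ell=\max(n,6)$. Let $V$ be the space of polynomials of degree at most $\ell$ restricted to the unit sphere. Let $W=V\oplus V$, where rotations act on both summands and $-I$ exchanges them. This is a representation of $\mathrm O(3)$ of dimension $2(\ell+1)^2$. Use the unprojected edge features
$$e_{ij}=(\mathbf 1[i=j],\ w_{ij},\ z_j,\ \vec r_{ij}).$$
For $\Gamma=\{\!\{y_j\}\!\}$ with $y_j=(e_{ij},h_j)$, define the moments
$$\mu(\Gamma)=\Big(\sum_jw_{ij}\,y_j^{\otimes k}\Big)_{0\le k\le2n+1}.$$

**Lemma 6.1.** *There are $\mathrm O(3)$-equivariant polynomial maps $P_1,\dots,P_J$ with values in $W$, depending only on $n$, such that $\Phi_\theta(\Gamma)=\sum_a\theta_aP_a(\mu(\Gamma))$ is separating for these molecules.*

**Theorem 6.2.** *Use this family in (2), with $F$ channels and $T=L+2\lfloor6N/F\rfloor$ layers. The embedding (4) is smooth and equivariant. For almost every choice of weights, two rooted molecules in $\mathcal M(N,L)$ with at most $n$ neighbors per atom are congruent if and only if their embeddings lie in the same $\mathrm O(3)$-orbit. Consequently, one fixed invariant polynomial map of the embedding encodes all these rooted molecules injectively up to congruence.*

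This includes linear, planar and highly symmetric molecules. The size of a channel does not depend on $N$, although the polynomials $P_a$ may be large in terms of $n$. In conclusion, **the additive depth bound does not require frames to exist.**

## 7 Conclusion

Injective encoding of a molecule does not require a width that grows with the molecule. Layers with a local inverse achieve it at every width $F$ in $L+O(N/F)$ layers, and this order is optimal for continuous networks. The results assume exact real arithmetic. We give no bound on numerical conditioning and report no experiments. The best coefficient of $N/F$, which our bounds place between $3$ and $12$, remains open.

## Appendix A Proofs

### A.1 Proof of Lemma 4.2

Conditions 1 and 2 of Definition 4.1 are clear. For condition 3 we use the following observation.

> (∗) Let $\Lambda$ be a finite linear combination of point evaluations of a function and its first derivatives. If $\Lambda$ annihilates $y\mapsto\sigma(u\cdot y+\beta)$ for all $u$ and $\beta$, then it annihilates every polynomial.

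To see this, replace $u$ by $\tau u$ and differentiate $k$ times at $\tau=0$. This gives $\sigma^{(k)}(\beta)\,\Lambda[(u\cdot y)^k]=0$. No derivative of $\sigma$ vanishes identically, and the functions $(u\cdot y)^k$ span the polynomials.

The weight of an entry $y$ of $\Gamma$ is a positive coordinate $w_y$ of $y$. Hence different multisets give different measures $\sum_{y\in\Gamma}w_y\delta_y$. Their difference is a nonzero measure of finite support, so it does not annihilate all polynomials. Apply (∗). ∎

### A.2 Proof of Lemma 4.3

For $t\ge0$, define the *views*
$$c_0^t(i)=h_i^t,\qquad c_d^t(i)=\Big(h_i^{t-1},\ \{\!\{(e_{ij},c_{d-1}^t(j)) : j\in N[i]\}\!\}\Big)\quad(d\ge1).$$
The loop is recognizable from its feature, so $c_{d+1}^t$ determines $c_d^t$. Layer $t+1$ is good exactly when $c_0^{t+1}$ determines $c_1^t$.

*Claim 1. For every layer, $c_{d+1}^{t+1}$ determines $c_d^t$.*

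We use induction on $d$. For $d=0$, the first entry of $c_1^{t+1}(i)$ is $h_i^t$.

Let $d\ge1$. The view $c_{d+1}^{t+1}(i)$ contains the multiset of the pairs $(e_{ij},c_d^{t+1}(j))$. By induction it determines the multiset of the pairs $(e_{ij},c_{d-1}^t(j))$, and in particular $\Gamma_i^t$. It also determines $h_i^{t+1}$. By (2) it therefore determines
$$h_i^{t-1}=h_i^{t+1}-\Phi_{\theta_{t+1}}(\Gamma_i^t).$$
We have recovered both entries of $c_d^t(i)$.

*Claim 2. If layer $t+1$ is good, then $c_d^{t+1}$ determines $c_{d+1}^t$.*

For $d=0$ this is the definition. Let $d\ge1$. The view $c_d^{t+1}(i)$ determines $h_i^{t+1}$, and hence $h_i^{t-1}$, because the layer is good. It contains the multiset of the pairs $(e_{ij},c_{d-1}^{t+1}(j))$. By induction this determines the multiset of the pairs $(e_{ij},c_d^t(j))$, which proves the claim.

*Counting.* Let $d_t$ be the least $d$ for which $c_d^t$ determines $\mathrm{col}_L$, and put $\lambda_t=\max(d_t,L-t)$. Since $d_0\le L$, we have $\lambda_0=L$. Claim 1 gives $\lambda_{t+1}\le\lambda_t+1$ for every layer. Claim 2 gives $\lambda_{t+1}\le\max(\lambda_t-1,0)$ for a good layer. Thus
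$$\lambda_{t+1}-\lambda_t\le-\mathbf 1[\lambda_t\ge1]+2\cdot\mathbf 1[\text{layer }t+1\text{ is bad}].$$
Sum over $0\le t<T$ and use $\lambda_T\ge\mathbf 1[\lambda_T\ge1]$. It follows that at most $L+2b$ times $t\in\{0,\dots,T\}$ have $\lambda_t\ge1$. The $L$ times $t<L$ are among them. So $d_t=0$ for all but at most $2b$ of the remaining times. ∎

### A.3 Proof of Theorem 4.4

We first isolate the dimension count. Divide the weights into blocks $\theta=(\theta_1,\dots,\theta_B)$. For each underlying pair of graphs and each $k$, fix a finite list of real analytic functions of the edge features and of $\theta_1,\dots,\theta_k$. Call block $k$ an *accident* for an input if some function in its list vanishes at that input and at $\theta$, but does not vanish identically when $\theta_k$ alone varies.

**Lemma A.1.** *For almost every $\theta$, every input in a family of dimension at most $D$ has at most $D$ accidents.*

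*Proof.* Work in one chart with coordinate $x\in\mathbb R^D$, and let $Q$ be the number of scalar weights. Suppose that the blocks $k_1<\dots<k_{D+1}$ are accidents at $(x,\theta)$.

A nonzero analytic function on a Euclidean space has, at every point, a nonzero derivative of some order. So for each $a$ we can find a function $G_a$ and a coordinate $\vartheta_a$ of block $k_a$ such that
$$G_a(x,\theta)=0,\qquad \frac{\partial G_a}{\partial\vartheta_a}(x,\theta)\ne0.\tag{6}$$
Here $G_a$ is an iterated partial derivative, possibly of order zero, of a function in the list of block $k_a$, taken in the variables of that block.

Each $G_a$ is $C^1$ in $(x,\theta)$ and does not depend on later blocks. Thus the matrix $(\partial G_a/\partial\vartheta_{a'})$ is triangular, with nonzero diagonal wherever (6) holds. The set on which (6) holds for all $a$ is therefore a $C^1$ manifold of dimension $D+Q-(D+1)=Q-1$. Its projection to $\mathbb R^Q$ has measure zero. There are only countably many choices of chart, blocks, functions and derivatives. ∎

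To prove the theorem, take one block for each channel and layer, ordered by time within each channel. For channel $f$ and layer $t+1$, list the coordinates of $h_i^{f,t+1}-h_j^{f,t+1}$ for all nodes $i,j$ of the pair.

Every bad layer is an accident. Indeed, dropping $f$ from the notation, a bad layer has nodes with $h_i^{t+1}=h_j^{t+1}$ but $(h_i^{t-1},\Gamma_i^t)\ne(h_j^{t-1},\Gamma_j^t)$. Consider
$$h_i^{t+1}-h_j^{t+1}=h_i^{t-1}-h_j^{t-1}+\Phi_\theta(\Gamma_i^t)-\Phi_\theta(\Gamma_j^t)$$
as a function of the weights $\theta$ of this layer. If $h_i^{t-1}\ne h_j^{t-1}$, it is nonzero at $\theta=0$. Otherwise $\Gamma_i^t\ne\Gamma_j^t$, and it is nonzero somewhere because $\Phi$ is separating.

By Lemma A.1, for almost all weights every pair has at most $D$ bad layers in all channels together. Some channel then has $b\le\lfloor D/F\rfloor$ bad layers. Since $T-L+1>2b$, Lemma 4.3 gives the required time. ∎

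### A.4 Proof of Theorem 5.1

The following lemma is the geometric step of [1], extended to frames that need not be orthogonal.

**Lemma A.2.** *Two rooted framed molecules in $\mathcal M(N,L)$ are congruent if and only if their roots have the same $\mathrm{col}_L$.*

*Proof.* Congruent molecules have the same features (1), and hence the same colors.

Conversely, suppose that the roots $i,i'$ have the same color. Their loops give $z_i=z_{i'}$ and $\vec E_i\vec E_i^T=\vec E_{i'}\vec E_{i'}^T$. After applying an isometry, we may assume that $i$ and $i'$ have the same position and frame.

Suppose that atoms $v,v'$ have the same position, frame and $\mathrm{col}_d$, where $d\ge1$. Then their neighbors can be matched with equal edge features and equal $\mathrm{col}_{d-1}$. The matrix $\vec E_v^T$ has a right inverse. So the two projections in (1) show that matched neighbors have the same position and frame. They also have the same atomic number.

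Every atom of either molecule is within $L$ steps of its root. By induction, the molecules coincide. ∎

*Part (a).* Apply Theorem 4.4 with Lemmas 4.2 and A.2. Take $D=6N$ for smooth frames, and $D=12N$ for arbitrary orthogonal frames.

*Part (b).* The sum in (3) may be taken over all atoms, since $w$ vanishes on non-edges. So $s_i$ is smooth, and non-edges contribute nothing to its differential. Infinitesimal rigid motions lie in the kernel by invariance.

For the converse, let $\xi$ be a velocity of the atoms, and let a dot denote the derivative along $\xi$. Form two copies of the graph, one with edge features $(e_{vj},\dot e_{vj})$ and one with edge features $(e_{vj},0)$. These pairs are parametrized by positions and velocities, so they have dimension at most $6N$. Run the differentiated layer
$$\tilde\Phi_\theta\big(\{\!\{(y_j,\dot y_j)\}\!\}\big)=\Big(\Phi_\theta,\ \sum_j\dot y_j\cdot\nabla_{y_j}\Phi_\theta\Big).$$
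By the chain rule, the states are $(h,\dot h)$ on the first copy and $(h,0)$ on the second.

We check that $\tilde\Phi$ is separating. Conditions 1 and 2 are clear. If two inputs have different multisets $\{\!\{y_j\}\!\}$, Lemma 4.2 applies. Otherwise they share the points $y_j$, which are distinct because the coordinate projection is injective. The differences $\zeta_j$ of their velocities are then not all zero. Consider the functional
$$\Lambda[\varphi]=\sum_j\zeta_j\cdot\nabla(w_y\varphi)(y_j).$$
Choose a polynomial $\varphi$ with value $0$ and gradient $\zeta_j$ at each $y_j$. Then $\Lambda[\varphi]=\sum_jw_{y_j}\|\zeta_j\|^2>0$, and (∗) gives the separation.

By Theorem 4.4, for almost all weights, $\dot s_i=0$ implies that the two copies of $i$ have the same $\mathrm{col}_L$. Hence $\dot e_{vj}=0$ for every $v$ within $L-1$ steps of $i$ and every $j\in N[v]$.

Write $E=\vec E_i$. The loop at $i$ gives $\dot EE^T+E\dot E^T=0$. Multiplying by a right inverse of $E^T$ shows that $\dot E=E\Omega$ for some $3\times3$ matrix $\Omega$. Then $E(\Omega+\Omega^T)E^T=0$, so $\Omega$ is skew. After subtracting an infinitesimal rigid motion from $\xi$, the position and frame of $i$ have derivative zero.

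If this holds at $v$ and $\dot e_{vj}=0$, then it holds at $j$, because $\vec E_v^T$ has a right inverse. By induction, all remaining velocities vanish. ∎

### A.5 Proof of Corollary 5.2

The framed molecules in $\mathcal M(N,L)$ form an open set, since edges and full rank persist under small perturbations. The group of isometries and relabelings acts properly on the rooted ones. It also acts freely, because a symmetry that fixes the root must fix its frame of rank three.

The quotient $X$ is thus a disjoint union of smooth manifolds. By Theorem 5.1, the embedding induces an injective immersion $s$ of $X$ into a Euclidean space.

Let $K'\subset X$ be the compact set obtained by rooting the molecules of $K$ in every way. Choose a relatively compact open neighborhood $U$ of $K'$. The map $s$ is a homeomorphism from $\overline U$ onto its image, so $s|_U$ is a smooth embedding.

The energy per atom is therefore a $C^1$ function on the submanifold $s(U)$. By local extension and a partition of unity, some $C^1$ function on the ambient space agrees with it on a neighborhood of $s(K')$ in $s(U)$. Approximate this function and its gradient by a polynomial $R$ on a ball containing $s(K')$. The differentials of the $s_i$ are bounded on $K$, so summing over the atoms proves the claim. ∎

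### A.6 Proof of Theorem 5.3

Congruent molecules give equal multisets. Consider a non-congruent pair whose atoms form $k$ and $k'$ orbits under the respective symmetry groups, with $k\ge k'$. By Lemma A.2, these $k+k'\le2N$ orbits are exactly the classes of $\mathrm{col}_L$ on the disjoint union. Put
$$g_i^t=\sigma(\gamma_th_i^t+\eta_t),\qquad g_i=(g_i^1,\dots,g_i^T).$$
These vectors are constant on orbits.

*Step 1. For almost all weights and every such pair, the $k+k'$ vectors $g_i$, one from each orbit, are linearly independent.*

Insert the block $(\gamma_t,\eta_t)$ after the block of layer $t$. Its list consists of all minors of the matrix $(g_i^\tau)_{i,\ \tau\le t}$. The layers keep their lists from Appendix A.3. By Lemma A.1, there are at most $6N$ accidents of the two kinds together.

By Lemma 4.3, at least $T-L+1-12N>2N$ times $t$ have both of the following properties: $h^t$ separates the orbits, and $(\gamma_t,\eta_t)$ is not an accident.

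At such a time, (∗) shows that the columns $(\sigma(\gamma h_i^t+\eta))_i$ span all functions constant on orbits as $\gamma,\eta$ vary. Suppose that the earlier columns have rank $\varrho<k+k'$. Then some minor of size $\varrho+1$ is not identically zero in $(\gamma_t,\eta_t)$. The block is not an accident, so this minor is nonzero and the rank increases. The rank therefore reaches $k+k'$.

*Step 2. Seven linear combinations suffice.*

Suppose that $o_i=o_{\pi(i)}$ for a bijection $\pi$ between the two molecules. Choose one atom $i$ from each of the $k$ orbits of the first molecule. By Step 1, the $k$ vectors $g_i-g_{\pi(i)}$ are independent. So the equations
$$\sum_ta_t\,(g_i^t-g_{\pi(i)}^t)=0$$
are $7k$ independent linear conditions on $(a_t)$.

A framed molecule has a finite symmetry group. After an isometry, this group is one of countably many standard finite subgroups of $\mathrm O(3)$. Given the group and its action on the labels, the positions range over a linear space of dimension at most three times the number of orbits. Hence, up to congruence, our pairs are covered by countably many smooth charts of dimension at most $3(k+k')\le6k$.

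In the product of such a chart with the weight space, consider the set where the $k$ vectors are independent and the equations hold. It is a submanifold of codimension $7k>6k$, so its projection to the weight space has measure zero. Take the countable union over all choices. ∎

### A.7 Proof of Theorem 5.4

Scale so that $r_c=1$, and use a single element. Given a set of *sites* in $\mathbb Z^3$, place two atoms within distance $0.01$ of $0.9x$ for each site $x$. At designated *cut sites*, place only one atom. Two atoms are adjacent exactly when their sites are equal or at distance one. In the constructions below, every atom has between $3$ and $13$ neighbors.

We use the following fact twice. If two configurations sufficiently close to a base configuration are congruent, then the permutation involved preserves all distances of the base configuration. It is therefore induced by a symmetry of the base.

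*Part (a).* Take the path $(-p,0,0),\dots,(-1,0,0)$ and the cube $\{0,\dots,q-1\}^3$. The cut site is $(-2,0,0)$, and the root is an atom at $(-p,0,0)$. The number of atoms and the diameter are as stated.

Choose a generic base configuration. It has no symmetry, its path atoms affinely span $\mathbb R^3$, and its frames are continuous and of rank three nearby. Fix the path atoms, and let the cube atoms vary in a small open set $U\subset\mathbb R^{6q^3}$. By the fact above, different points of $U$ give non-congruent molecules.

The environments of the cut atom and of all atoms on the root's side do not change. So neither do the edge features on that side. By induction on $t$, a state $h_i^t$ on that side, at distance $d\ge1$ from the cut atom, is a function of the cut atom's states at times $1,\dots,t-d$.

The root is at distance $p-2$. Its embedding is therefore a function of the cut atom's states at times $1,\dots,T-p+2$. If the embedding is injective, these states define a continuous injection of $U$ into $\mathbb R^{F(T-p+2)}$. Invariance of domain gives $F(T-p+2)\ge6q^3$.

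*Part (b).* Take the $16$ sites $(x,y,0)$ with $\max(|x|,|y|)=2$. Attach an arm consisting of $(3,0,0)$, the cut site $(4,0,0)$, the site $(5,0,0)$, and the cube $\{6,\dots,q+5\}\times\{0,\dots,q-1\}^2$. Attach also the three images of this arm under quarter turns about the $z$-axis. The arms are not adjacent to one another, and there are $8q^3+52$ atoms.

Choose a base configuration that is invariant under the quarter turn and otherwise generic. No environment contains two atoms of the same orbit, so the frames are continuous and of rank three nearby. The orbits are horizontal squares with generic radii, heights and phases, so the four rotations are the only symmetries.

Keep all atoms outside the cubes fixed. For $A_1,\dots,A_4$ in a small open set $U\subset\mathbb R^{6q^3}$ of positions of the first cube, let $M(A_1,A_2,A_3,A_4)$ carry rotated copies of these cubes in cyclic order.

In $M(A,A,A,A)$, the four cut atoms have the same sequence of states $\tau(A)\in\mathbb R^{FT}$ at times $1,\dots,T$, by invariance. The map $\tau$ is continuous. If $FT<6q^3$, invariance of domain gives $A\ne B$ with $\tau(A)=\tau(B)$.

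Call the cut atoms and all atoms between them the *core*. The core has the same states in $M(A,A,A,A)$ and $M(B,B,B,B)$. Now take any arrangement of cubes $A$ and $B$. By induction on $t$, the core again has these states, and each atom beyond a cut has the states that it has in the pure molecule of its own cube. Indeed, at each step every atom receives exactly the input that it receives in the corresponding pure molecule.

Thus $M(A,B,A,B)$ and $M(A,A,B,B)$ have the same multiset of state sequences. A congruence between them would agree with one of the four rotations on the fixed atoms, and hence everywhere. No such rotation maps one arrangement to the other. ∎

### A.8 Proof of Lemma 6.1

The map $\mu$ is equivariant. It is also injective on the multisets in question: the difference of two weighted multisets is supported on at most $2n+2$ points, and polynomials of degree $2n+1$ interpolate arbitrary values on such a set.

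*Claim. Let $S\subset\mathrm O(3)$ be the stabilizer of $\Gamma$, and let $g\notin S$. Then some $\omega\in W$ is fixed by $S$ and moved by $g$.*

Put $S^+=S\cap\mathrm{SO}(3)$, and consider the rotations in $S^+$ about a given axis. If some neighbor lies off the axis, there are at most $n$ such rotations. Otherwise they fix every $\vec r_{ij}$, so they are exactly the rotations about the axis that fix every state $h_j$. The components of these states are trigonometric polynomials of degree at most $\ell$ in the angle about the axis. In both cases, the rotations form either the full circle or a cyclic group of order at most $\ell$.

By the classification of closed subgroups of $\mathrm{SO}(3)$, in suitable coordinates $S^+$ is one of the groups below. Each is the common stabilizer in $\mathrm{SO}(3)$ of the listed elements of $V$. These are the classical invariants; compare [18].

| Group | Elements of $V$ |
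|---|---|
| cyclic $C_k$, $1\le k\le\ell$ | $z$ and $\operatorname{Re}(x+\mathrm iy)^k$ |
| dihedral $D_k$, $2\le k\le\ell$ | $z^2$ and $\operatorname{Re}(x+\mathrm iy)^k$ |
| tetrahedral | $xyz$ |
| octahedral | $x^4+y^4+z^4$ |
| icosahedral | $\sum_a\big(a\cdot(x,y,z)\big)^6$, over unit vectors $a$ along the six five-fold axes |
| $\mathrm{SO}(2)$, $\mathrm O(2)$, $\mathrm{SO}(3)$ | $z$, $z^2$, $1$ respectively |

Suppose first that $g$ is a rotation. Choose $v\in V$ fixed by $S^+$ and moved by $g$. If $S=S^+$, take $\omega=(v,0)$. Otherwise take $\omega=(v,0)+s(v,0)$ for some $s\in S\setminus S^+$. This vector is fixed by $S$, and its first component $v$ is moved by $g$.

Suppose next that $\det g=-1$. If $S=S^+$, take $\omega=(1,0)$. Otherwise apply the first case to the rotation $gs\notin S$. This proves the claim.

Now let $\Gamma\ne\Gamma'$. We define a continuous equivariant $W$-valued function on the union of the orbits of $\mu(\Gamma)$ and $\mu(\Gamma')$ that separates these two points.

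- If the orbits differ, use the constants $(1,1)$ and $0$.
- If $\Gamma'=g\Gamma$, use $o\,\mu(\Gamma)\mapsto o\,\omega$ for $o\in\mathrm O(3)$, with $\omega$ from the claim.

Approximate this function by a polynomial on the compact union of orbits, and average over $\mathrm O(3)$. The result is an equivariant polynomial that still separates the two points.

Finally, consider the ideal generated by the coordinates of $P(\mu)-P(\mu')$, where $P$ ranges over all equivariant polynomial maps into $W$. By Hilbert's basis theorem, finitely many $P_1,\dots,P_J$ generate it. They separate every pair that some $P$ separates, which is condition 3 of Definition 4.1. Conditions 1 and 2 are clear. ∎

### A.9 Proof of Theorem 6.2

Smoothness and equivariance follow from the form of the layers. Summing relative positions along paths shows that $\mathrm{col}_L(i)$ determines the set $\{(z_j,\vec r_{ij})\}$ over all atoms $j$ of the molecule.

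Apply Theorem 4.4 with $D=6N$ and Lemma 6.1. For almost all weights, two rooted molecules with equal embeddings differ only by a translation and a relabeling.

If the embeddings differ by some $g\in\mathrm O(3)$, apply $g$ to the first molecule. The embeddings become equal, so the molecules are congruent. The converse is equivariance.

For the last statement, the invariant polynomials of a representation of a compact group separate its orbits and form a finitely generated algebra. Apply a finite generating set to the embedding. ∎
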